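# How Many Servers Can a Fair O-RAN Controller Learn to Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslan et al. assign base-station loads to O-Cloud servers with an online policy whose fairness guarantee requires concave utilities. The throughput function of their own assignment model is not concave. We ask what a polynomial-time controller can achieve on that model, and find that the answer depends on how the number $J$ of servers compares with the logarithm of the horizon $T$. For $J\le\log T$ and stationary traffic, the optimal fairness regret is $\sqrt{J/\log T}$, up to a factor $\sqrt{\log J}$. Larger clouds cannot be learned with vanishing regret. For up to $T^{o(1)}$ servers, a fraction $1-1/e$ of the benchmark's throughput remains attainable, and this constant is optimal already for $(\log T)^{1+\eta}$ servers. The upper bounds do not depend on the number of base stations. The lower bounds assume the Gap Exponential Time Hypothesis.

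## 1 Introduction

### 1.1 Background & Motivation

In a virtualized radio access network, a controller splits the load of each virtual base station (vBS) among servers before it knows the traffic. Aslan et al. [1] want the long-run throughput to be fair across vBSs, and the long-run energy savings to be fair across servers. For concave utilities, their policy has regret $O(1/\sqrt T)$ plus a term that reflects non-stationarity.

They apply it to a model in which a server at relative load $L$ decodes a fraction $\min\{1,2-L\}$ of its data. The appendix of [1] argues that the resulting utility is concave. However, the Hessian computed there has a zero diagonal entry in a nonzero row, so it is not negative semidefinite.

A small example shows the effect. Take two vBSs and two identical servers. In each slot, a random vBS sends $2/3$ of a unit of data, which needs the capacity of one server. The other sends $1/3$ of a unit, which needs twice that capacity, say because its transport blocks are short. Either one-to-one assignment gives each vBS an expected throughput of $1/3$. Their midpoint, the even split, gives $1/4$, and by symmetry a gradient method started there never moves.

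We therefore ask: *how well can any efficient controller learn this model?*

### 1.2 Methods & Contributions

A server's reward becomes concave once its load is known approximately, and that load can be estimated from a sample of the vBSs it serves. Guessing the samples of all servers jointly gives vanishing regret, at a cost exponential in $J$. Guessing them separately is much cheaper, but the servers then compete for the same traffic. We show that both costs are necessary.

- We give a polynomial-time policy with regret $O(\sqrt{J\log J/\log T})$, and a lower bound of $\Omega(\sqrt{J/\log T})$ (Theorems 1 and 3).
- For larger clouds we give a policy with throughput factor $1-1/e$, and show that no larger constant is possible (Theorems 2 and 4).
- These results clip the decoded fraction at zero. Without clipping, the optimal regret lies between $\Omega(J/\log T)$ and $O(J\log J/\log T)$. This lower bound persists under predictions of any fixed relative accuracy.

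**Notation.** We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. The symbol $\log$ has base 2.

**Outline of Paper.** Sec. 2 reviews related work and Sec. 3 defines the problem. Secs. 4 and 5 present the policies. Sec. 6 gives the lower bounds, whose constructions are in the Appendix.

## 2 Literature Review

### 2.1 Fairness & Online Learning

Si Salem et al. [2] show that vanishing horizon-fair regret requires a restriction on the adversary. Sinha et al. [3] remove the restriction for linear utilities, at the price of an approximation factor. Those obstacles are informational. Ours is computational, and arises with i.i.d. traffic.

General non-convex learners integrate over the decision set [4], call a global optimization oracle [5], or settle for local regret [6]. None of these gives a polynomial-time guarantee against the best assignment in our model. The factor $1-1/e$ is known for learning assignments with monotone submodular rewards [7], but our rewards are neither monotone nor submodular.

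### 2.2 Approximation & Hardness

Enumerating the assignments of a sample is the method of Arora, Karger and Karpinski [8]. Running times exponential in about $1/\varepsilon^2$ are known for offline non-convex learning with error $\varepsilon$ [9, 10]. Goel et al. [10] train $k$ rectified units in time $2^{O(k^5/\varepsilon^2)}$ and give a conditional $2^{\Omega(1/\varepsilon^2)}$ lower bound for one unit. For our online problem, the exponent $J/\varepsilon^2$ is tight in both parameters, up to a factor $\log J$.

Our second policy adapts the configuration relaxation and contention resolution used in offline welfare maximization [11, 12], with the rule of Lee and Singla [13]. Its lower bound uses Feige's coverage gadget [14]. What we add is a concave relaxation that can be learned online without a demand oracle, and encodings of hard problems by overload alone.

## 3 System Model and Fairness Regret

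### 3.1 Model & Problem Statement

There are $I$ vBSs and $J\ge2$ servers. An assignment belongs to
$$\mathcal X=\Big\{x\ge0:\ \sum_jx_{ij}=1\ \text{for all } i\Big\}.$$
We write $x_j$ for the column of server $j$, and $\mu_j=\frac JI\sum_ix_{ij}$ for its *mass*. The masses average to 1.

After the controller picks $x_t$, slot $t$ reveals data volumes $\lambda_{it}\in[0,1]$, processing demands $a_{ijt}\in[1/\kappa,\kappa]$ and energy costs $q_{ijt}\in[0,1]$. This sequence does not depend on the controller's random choices. In normalized units, the loads, throughputs and savings of [1, Sec. 6.1.2] are
$$L_{jt}(x_j)=\frac JI\sum_ia_{ijt}x_{ij},\qquad u_{it}(x)=\lambda_{it}\sum_jx_{ij}\,s(L_{jt}(x_j)),\qquad h_{jt}(x_j)=\frac1I\sum_i(1-x_{ij})q_{ijt}.$$
Since throughput cannot be negative, we use $s(L)=(\min\{1,2-L\})_+$. We call the literal formula $s(L)=\min\{1,2-L\}$ the *unclipped model*.

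Fix $\alpha,\beta\ge0$ and a floor $v_0\in(0,1)$. Let $f_\alpha$ be the $\alpha$-fair function above $v_0$, continued by its tangent below, so that $f_\alpha'(v)=\max\{v,v_0\}^{-\alpha}$. This corresponds to the bound on the dual variables in [1]. The derivatives of $f_\alpha$ and $f_\beta$ are at most some $\Lambda$, and are $H$-Lipschitz for some $H$. For a weight $w\in[0,1]$, the objective is
$$\Phi(u,h)=\frac1I\sum_if_\alpha(u_i)+\frac wJ\sum_jf_\beta(h_j).$$
Taking $w=J/I$ gives the objective of [1] per vBS. Hidden constants may depend on $\kappa,\alpha,\beta,v_0$.

Let $\bar u(x),\bar h(x)$ be the time averages under a fixed $x$, and let $\bar u,\bar h$ be those of the policy. For $\rho\in(0,1]$, define
$$\mathcal R_T^\rho(x)=\Phi\big(\rho\,\bar u(x),\bar h(x)\big)-\Phi(\bar u,\bar h).$$
The regret of [1] corresponds to $\max_x\mathcal R^1_T(x)$. The *stationary regret* $\overline{\mathcal R}{}^\rho_T(J)$ is the supremum of $\mathbb E\,\mathcal R_T^\rho(x)$ over all $I$, all fixed $x$, and all i.i.d. environments with at most $J$ servers. A policy is *efficient* if it runs in randomized time $\mathrm{poly}(I,J,T)$.

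### 3.2 Reformulation & Solution Approach

We take $T=\tau^2$ and use $\tau$ epochs of $\tau$ slots. Let $u^k(x),h^k(x)$ be the averages over epoch $k$. As with the partitioned severity of [2], we measure non-stationarity by
$$\Gamma_T(x)=\frac1\tau\sum_k\Big(\frac1I\|u^k(x)-\bar u(x)\|_1+\frac wJ\|h^k(x)-\bar h(x)\|_1\Big).$$
For i.i.d. slots, a variance bound gives $\mathbb E\,\Gamma_T(x)=O(T^{-1/4})$, or $O(JT^{-1/4})$ in the unclipped model.

Prices follow the gradient scheduling rule [15]. During an epoch, $\theta_i$ is $f'_\alpha$ evaluated at the average throughput of vBS $i$ in the earlier epochs. Likewise, $\phi_j$ is $f'_\beta$ evaluated at the average savings of server $j$. Empty averages are zero. For $y\in[0,1]^I$, set
$$W_{jt}(y)=\frac JI\sum_i\theta_i\lambda_{it}y_i,\qquad g^\rho_{jt}(y)=\rho\,W_{jt}(y)s(L_{jt}(y))+w\phi_jh_{jt}(y),$$
and let $g_t^\rho(x)=\frac1J\sum_jg^\rho_{jt}(x_j)$.

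**Lemma 1.** *For every $x\in\mathcal X$,*
$$\mathcal R^\rho_T(x)\le\frac1T\sum_t\big(g_t^\rho(x)-g_t^1(x_t)\big)+\Lambda\Gamma_T(x)+O\Big(\frac{\log\tau}\tau\Big).$$

*Proof.* Consider one vBS or server, with fairness function $f$. Let $v_k$ be its average in epoch $k$, and let $\bar v_k$ be the mean of $v_1,\dots,v_k$. For any target $v^*$, smoothness and then concavity give
$$\begin{aligned}kf(\bar v_k)-(k-1)f(\bar v_{k-1})&\ge f(\bar v_{k-1})+f'(\bar v_{k-1})(v_k-\bar v_{k-1})-\frac H{2k}\\&\ge f(v^*)+f'(\bar v_{k-1})(v_k-v^*)-\frac H{2k}.\end{aligned}$$
Average over $k$, with $v^*=\rho\bar u_i(x)$ or $v^*=\bar h_j(x)$, and add the results with the weights of $\Phi$. Replacing each target in the linear terms by its epoch average costs at most $\Lambda\Gamma_T(x)$. ∎

We use two standard bounds on average regret over $\tau$ slots [16]. Online gradient ascent (OGA) achieves $O(GD/\sqrt\tau)$ for concave rewards with supergradients of norm at most $G$, on a convex set of diameter $D$. Hedge achieves $O(R\sqrt{\log N/\tau})$ in expectation, for $N$ experts with rewards in an interval of length $R$.

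## 4 Assignment Policy for Small Clouds

### 4.1 Concave Surrogates

At the start of each epoch, draw a *pool* of $m=dJ$ vBSs $i_1,\dots,i_m$, independently and uniformly. For $S\subseteq[m]$ and $C=2\kappa\Lambda$, define
$$\hat L_{jt}(S)=\frac1d\sum_{k\in S}a_{i_kjt},$$
$$\hat g^S_{jt}(y)=\rho\Big[\min\{W_{jt}(y),C\}\,s(\hat L_{jt}(S))-C\big(L_{jt}(y)-\hat L_{jt}(S)\big)_+\Big]+w\phi_jh_{jt}(y).$$

**Lemma 2.** *Each $\hat g^S_{jt}$ is concave and at most $g^\rho_{jt}$. For every $x\in\mathcal X$ and every epoch, conditionally on the earlier epochs,*
$$\mathbb E\min_{(S_1,\dots,S_J)}\frac1{\tau J}\sum_{t,j}\big(g^\rho_{jt}(x_j)-\hat g_{jt}^{S_j}(x_j)\big)\le\frac{C\kappa}{\sqrt d}.$$
*The minimum is over partitions of $[m]$ into $J$ labeled, possibly empty parts.*

*Proof.* Concavity holds because $W,L,h$ are affine in $y$ and $s(\hat L)\ge0$ is constant. Since $W\le\kappa\Lambda L$, the condition $W>C$ forces $s(L)=0$. Hence
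$$g^\rho_{jt}-\hat g^S_{jt}=\rho\big[\min\{W,C\}(s(L)-s(\hat L))+C(L-\hat L)_+\big].$$
The function $s$ is nonincreasing and 1-Lipschitz, so this difference lies in $[0,C|L-\hat L|]$.

Now place each $k$ independently in $S_j$ with probability $x_{i_kj}$. Over the pool and this placement, $\hat L_{jt}(S_j)$ is a sum of $m$ independent terms. It has mean $L_{jt}(x_j)$ and variance at most $\kappa^2\mu_j/d$. The claim follows from $\frac1J\sum_j\sqrt{\mu_j}\le1$. ∎

### 4.2 Algorithm & Regret Bound

**Algorithm 1.** Set $\rho=1$ and $d=\lfloor\log T/(J\log J)\rfloor$. In every epoch:

1. Update the prices and draw a new pool.
2. For each partition $(S_1,\dots,S_J)$, start an OGA learner on $\mathcal X$ with rewards $\frac1J\sum_j\hat g_{jt}^{S_j}(x_j)$.
3. In each slot, play the proposal of a learner drawn by Hedge. Score all proposals by $g^1_t$.

**Theorem 1.** *Let $J\log J\le\log T$. Algorithm 1 is efficient, and for every input sequence and every $x$,*
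$$\mathbb E\,\mathcal R_T^1(x)\le O\Big(\sqrt{\frac{J\log J}{\log T}}\Big)+\Lambda\Gamma_T(x).$$
*In the unclipped model, a different surrogate replaces the first term by $O(J\log J/\log T)$.*

*Proof.* There are $J^{dJ}\le T$ learners, so the policy is efficient. The set $\mathcal X$ has diameter at most $\sqrt{2I}$. The supergradients have $IJ$ entries of size $O(1/I)$. Each learner therefore has average surrogate regret $O(\sqrt{J/\tau})$, and Hedge adds $O(\sqrt{\log T/\tau})$.

A learner's true reward is at least its surrogate reward. By Lemma 2, the expected epoch average of $g^1_t(x)-g^1_t(x_t)$ is thus $O(1/\sqrt d)$. Lemma 1 gives the first bound.

For the unclipped model, use the surrogate
$$g^1_{jt}(y)-\frac14\Big(W_{jt}(y)-L_{jt}(y)-\frac1d\sum_{k\in S}(\theta_{i_k}\lambda_{i_kt}-a_{i_kjt})\Big)^2.$$
We have $Ws(L)=\min\{W,2W-WL\}$ and $-WL-\frac14(W-L)^2=-\frac14(W+L)^2$. The surrogate is therefore a minimum of two concave functions, and it is at most $g^1_{jt}$.

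Under the random placement of Lemma 2, the expression being squared has mean zero and variance at most $(\Lambda+\kappa)^2\mu_j/d$. The surrogate error is now $O(1/d)$. All ranges and gradient bounds, including the range used in Lemma 1, grow by factors polynomial in $J\le\log T$. The other error terms therefore remain $T^{-\Omega(1)}$. ∎

**Discussion.** The stationary regret vanishes whenever $J\log J=o(\log T)$, for any number of vBSs. Freezing the prices during an epoch keeps them independent of the pool, which the second bound needs.

## 5 Assignment Policy for Large Clouds

### 5.1 Relaxation

We now let each server choose its part of the pool separately. Put $\rho=1-1/e$ and $\mathcal S=\{S\subseteq[m]:|S|\le2\kappa d\}$. Then
$$|\mathcal S|\le J^{2\kappa d}(1+1/J)^{m}\le J^{4\kappa d}.$$
Let $\mathcal P$ be the polytope of numbers $p_{jS}\ge0$ and vectors $Y_{jS}\in\mathbb R^I$, for $S\in\mathcal S$, such that
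$$\sum_Sp_{jS}=1,\qquad0\le Y_{jS}\le p_{jS}\mathbf1,\qquad\sum_{j,S}Y_{jS}\le\mathbf1.$$
Define
$$G_t(p,Y)=\frac1J\sum_{j,S}p_{jS}\,\hat g_{jt}^S(Y_{jS}/p_{jS}),$$
where terms with $p_{jS}=0$ vanish. Each term is the perspective of a piecewise-linear concave function, so $G_t$ is piecewise linear and concave.

**Lemma 3.** *From $(p,Y)\in\mathcal P$, without knowing the parameters of slot $t$, one can efficiently draw $x\in\mathcal X$ with $\mathbb E\,g_t^1(x)\ge G_t(p,Y)-O(1/J+1/T)$.*

*Proof.* Each server independently draws $S\sim p_j$ and requests $y_j=Y_{jS}/p_{jS}$. Let $r_{ij}=\mathbb Ey_{ij}$, so that $\sum_jr_{ij}\le1$. Grant the amounts
$$x'_{ij}=\int_0^1y_{ij}e^{-r_{ij}z}\prod_{l\ne j}\psi_{il}(z)\,dz,\qquad\text{where }\ \psi_{il}(z)=1-y_{il}\int_0^ze^{-r_{il}z'}dz'.$$
Then $0\le x'_{ij}\le y_{ij}$, and the product rule gives $\sum_jx'_{ij}=1-\prod_l\psi_{il}(1)\le1$. Since $\mathbb E\psi_{il}(z)=e^{-r_{il}z}$, independence gives
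$$\mathbb E[x'_{ij}\mid y_j]=y_{ij}\int_0^1e^{-z\sum_lr_{il}}dz\ge\rho\,y_{ij}.$$
Reducing a server's traffic cannot lower its decoded fraction or its savings. Thus
$$\mathbb E[g^1_{jt}(x'_j)\mid y_j]\ge g^\rho_{jt}(y_j)\ge\hat g^S_{jt}(y_j).$$

Send all ungranted traffic to one uniformly random server. Each $g^1_{jt}$ lies in $[0,C+\Lambda]$, so this loses $O(1/J)$. Finally, the integrand is nonincreasing. A right Riemann sum with $T$ terms underestimates $x'_{ij}$ by at most $y_{ij}/T$, which loses $O(1/T)$. ∎

### 5.2 Algorithm & Regret Bound

**Algorithm 2.** Set $d=\lfloor\log T/(24\kappa\log J)\rfloor$. In every epoch, update the prices, draw a new pool, and run OGA on $\mathcal P$ with rewards $G_t$, in the coordinates $(p,Y/\sqrt I)$. Round each iterate by Lemma 3. If $d=0$, play arbitrarily.

**Theorem 2.** *Algorithm 2 is efficient, and for every input sequence and every $x$,*
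$$\mathbb E\,\mathcal R_T^{1-1/e}(x)\le O\Big(\sqrt{\frac{\log J}{\log T}}+\frac1J\Big)+\Lambda\Gamma_T(x).$$

*Proof.* The bound is trivial when $d=0$. Otherwise $J^2|\mathcal S|\le J^{6\kappa d}\le T^{1/4}$, and each projection is a convex quadratic program of polynomial size.

In the chosen coordinates, $\mathcal P$ has diameter $O(\sqrt J)$. Since $\hat L\le2\kappa^2$ on $\mathcal S$, supergradient entries are $O(1/J)$ in $p$ and $O(1/\sqrt I)$ in $Y/\sqrt I$. Their norm is $O(\sqrt{J|\mathcal S|})$. The average regret of OGA is therefore $O(J\sqrt{|\mathcal S|/\tau})=O(T^{-1/8})$.

Take the partition that attains the minimum in Lemma 2, and build a point of $\mathcal P$ as follows.

- If $S_j\in\mathcal S$, put $p_{jS_j}=1$ and $Y_{jS_j}=x_j$.
- Otherwise $\hat L_{jt}(S_j)>2$ in every slot, so $\hat g_{jt}^{S_j}(x_j)\le\hat g^\emptyset_{jt}(0)$. Put $p_{j\emptyset}=1$ and $Y_{j\emptyset}=0$.

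The expected epoch average of $G_t$ at this point is at least that of $g^\rho_t(x)$, less $C\kappa/\sqrt d$. Lemmas 3 and 1 complete the proof. ∎

**Discussion.** Use Algorithm 1 for at most $\sqrt{\log T}$ servers and Algorithm 2 otherwise. Then $\overline{\mathcal R}{}_T^{1-1/e}(J)\to0$ whenever $J=T^{o(1)}$. The factor applies only to throughput, and the benchmark's savings are not discounted.

## 6 Limits of Efficient Policies

We assume randomized **Gap-ETH** [17]. It states that, for some $c,\varepsilon>0$, no randomized $O(2^{cn})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates $\varepsilon n$ clauses.

**Theorem 3.** *Assume Gap-ETH and $\kappa\ge3$. Let $2\le J(T)\le\log T$ be computable in time $\mathrm{polylog}\,T$. For every efficient policy there is $c>0$ such that, for infinitely many $T$,*
$$\overline{\mathcal R}{}^1_T(J)\ge c\sqrt{J/\log T}.$$
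*In the unclipped model the bound is $cJ/\log T$. For every fixed $\delta>0$, that bound holds, with $c$ depending on $\delta$, even if all parameters stay within a factor $1\pm\delta$ of known constants.*

**Theorem 4.** *Assume Gap-ETH. For every $\varepsilon\in(0,1/e]$ there are $\kappa,c>0$ such that, for every $\eta>0$, every efficient policy satisfies*
$$\overline{\mathcal R}{}_T^{\,1-1/e+\varepsilon}\big((\log T)^{1+\eta}\big)\ge c\quad\text{for infinitely many }T.$$

Both proofs turn a policy into an estimator of the optimal throughput. Consider an i.i.d. environment with $q\equiv1$. Let $U(x)=\frac1I\sum_i\mathbb Eu_{it}(x)$, and let $\hat U=\frac1I\sum_i\mathbb E\bar u_i$ be the policy's mean throughput.

**Lemma 4.** *Always $\hat U\le\max_xU(x)$. Suppose $x$ has all masses equal to 1 and throughputs in $[0,1]$, and let $V=\frac1I\sum_i(\mathbb Eu_{it}(x)-U(x))^2$. Then*
$$\hat U\ge\rho U(x)-\big(\mathbb E\mathcal R_T^\rho(x)\big)_+-\tfrac H2(V+1/T).$$

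*Proof.* The first claim holds because $x_t$ is independent of slot $t$. Under any assignment the savings average to $1-1/J$ across servers, and under $x$ they are all equal. By Jensen's inequality, they contribute nonnegatively to the regret. Smoothness for the benchmark and Jensen's inequality for the policy then give
$$\mathbb E\mathcal R^\rho_T(x)\ge f_\alpha(\rho U(x))-\tfrac H2(V+1/T)-f_\alpha(\hat U).$$
Finally, $f'_\alpha\ge1$ on $(-\infty,1]$. ∎

**Discussion.** The lower bounds hold for all fairness parameters, and also apply to the hindsight benchmark of [1]. They cover optimistic policies whose forecasts are computed efficiently from past slots. For fixed $J$, the optimal rates are $\Theta(1/\sqrt{\log T})$ with clipping and $\Theta(1/\log T)$ without it.

## 7 Conclusions

Under Gap-ETH, an efficient controller can match the fair benchmark on up to about $\log T$ servers. Beyond that size, and up to $T^{o(1)}$ servers, the best general throughput factor is $1-1/e$. We leave open the factor $\log J$ in Theorem 1 and the best approximation factor for each fixed $\kappa$.

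These are worst-case results, and our policies are not intended for deployment. The hard instances choose the processing demands freely for each vBS and server. Measured systems may have more structure, so the lower bounds do not conflict with the experiments of [1].

## Appendix

### A.1 Proof of Theorem 3

By the linear-size reductions of [18], Gap-ETH gives a constant $\Delta$ with the following property. On graphs with $N$ vertices and maximum degree $\Delta$, deciding whether the maximum cut reaches a given threshold or falls $\Omega(N)$ below it requires time $2^{\Omega(N)}$.

**Distributing the graph over servers.** Replace each edge by a path of three edges. This adds twice the original number of edges to the maximum cut, so the hardness persists. Let $N$ now count all vertices. Give the middle edges color 2 and the other edges color 1. Every monochromatic component has at most $\Delta+1$ vertices.

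For a small constant $c_1>0$, take $T=4^{\lfloor c_1N\rfloor}$, and round $J(T)$ down to an even number $J$. Put
$$b=\lceil2N/J\rceil+\Delta+1,\qquad n=bJ/2.$$
Then $n=O(N)$, $b\ge1/c_1$ and $b=\Theta(\log T/J)$.

For each color, pack its components greedily into $J/2$ groups of at most $b$ vertices. Add $n-N$ isolated vertices to fill all groups, in both packings. Each group $K_j$ defines a server $j$ of that color. Let $A^l$ be $-1/\Delta$ times the adjacency matrix of color $l$. Let $A_j$ be its block on $K_j$, for the color of server $j$. These matrices have zero diagonals and absolute row sums at most 1.

Create two vBSs $(k,+)$ and $(k,-)$ for each vertex $k$, so that $J/I=1/b$. For $x\in\mathcal X$, set
$$z_j=(x_{(k,+)j}-x_{(k,-)j})_{k\in K_j},\qquad Q_j=\frac1bz_j^\top(2\,\mathrm{Id}+A_j)z_j,\qquad Q=\frac1J\sum_jQ_j.$$
A cut $z\in\{\pm1\}^n$ defines a *cut assignment*. It sends $(k,z_k)$ to the color-1 server of $k$, and $(k,-z_k)$ to its color-2 server. All masses are then 1, and
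$$Q=2+\frac{z^\top(A^1+A^2)z}{2n}=2+\frac{2\,\mathrm{cut}(z)-|E|}{\Delta n}.$$

A cut assignment maximizes $Q$ over $\mathcal X$. Indeed, $Q$ is convex, so it has an integral maximizer. There, the two coordinates belonging to vertex $k$ lie in $\{-1,0,1\}$, and they are opposite if both are nonzero. Replace the zeros one at a time by signs, so that every pair becomes opposite. Each replacement adds 2 to the diagonal part of some $bQ_j$ and removes at most 2 from the rest.

Hence, for a constant $\gamma\in(0,1/4]$ independent of $c_1$ and a known $\nu$, it is hard to distinguish:

- **Yes:** some cut assignment has $Q\ge\nu$.
- **No:** every assignment has $Q\le\nu-\gamma$.

**Clipped model.** Let $\lambda\equiv1$. With probability $7/8$, let $a\equiv1$. Otherwise draw uniform signs $\xi_j\in\{\pm1\}^{K_j}$ and put $\sigma_j=\frac14(\mathrm{Id}+\gamma A_j)\xi_j$. Set $a_{(k,\pm)j}=2(1\pm\sigma_{jk})$ for $k\in K_j$, and set all other demands to 2.

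Write $r=\frac1J\sum_j|\mu_j-1|$. In the first kind of slot, $\mu_js(\mu_j)\le\min\{\mu_j,1\}$, so the mean throughput is at most $1-r/2$. In the second kind, $L_j=2(\mu_j+\ell_j)$, where $\ell_j=\sigma_j^\top z_j/b$ is symmetric and $|\ell_j|\le1/2$. Thus
$$\mu_js(L_j)\le s(L_j)+|\mu_j-1|\le2(-\ell_j)_++3|\mu_j-1|.$$
Since $7/16>3/8$, the terms in $r$ can be dropped:
$$U(x)\le\frac78+\frac1{8J}\sum_j\mathbb E|\ell_j|.$$
Equality holds for cut assignments.

For uniform signs $\xi$ and any vector $v$, the mean central limit theorem [19] gives
$$\Big|\mathbb E|\xi^\top v|-\sqrt{2/\pi}\,\|v\|_2\Big|\le\|v\|_\infty.$$
With $M_j=\|(\mathrm{Id}+\gamma A_j)z_j\|_2/\sqrt b$, it follows that $\mathbb E|\ell_j|=M_j/\sqrt{8\pi b}+O(1/b)$.

Because $\|z_j\|_2^2\le b$ and $4\gamma\le1$, we have $M_j^2\le1+2\gamma(Q_j-2)+\gamma^2$. Hence every assignment satisfies
$$M_j\le\tfrac12(1+M_j^2)\le1+\gamma(Q_j-2)+\gamma^2/2.$$
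For cut assignments, Cauchy–Schwarz gives $M_j\ge z_j^\top(\mathrm{Id}+\gamma A_j)z_j/b=1+\gamma(Q_j-2)$.

The Yes value of $U$ therefore exceeds the No bound by $\Omega(1/\sqrt b)-O(1/b)$. Under a cut assignment, every vBS has expected throughput $7/8+O(1/\sqrt b)$, so $V=O(1/b)$.

**Unclipped model.** We may take $\delta\le1/3$ rational. Draw independent uniform signs $\xi^1,\xi^2\in\{\pm1\}^n$. Put
$$\zeta=\frac16\sum_{l=1}^2(2\,\mathrm{Id}+A^l)\xi^l,\qquad\lambda_{(k,\pm)}=\tfrac12(1\mp\delta\zeta_k),$$
and note that $|\zeta_k|\le1$. For a server $j$ of color $l$, let $a_{(k,\pm)j}=\frac32(1\pm\delta\xi_k^l)$ when $k\in K_j$, and $3/2$ otherwise. Then $L_j=\frac32(\mu_j+\frac\delta b\sum_{k\in K_j}\xi^l_kz_{jk})$.

The covariance $\mathbb E[\zeta(\xi^l)^\top]=\frac16(2\,\mathrm{Id}+A^l)$ is block diagonal over the groups of color $l$. Using $s(L)\le2-L$, we obtain
$$U(x)\le1-\frac3{4J}\sum_j\mu_j^2+\frac{\delta^2Q}{8b}\le\frac14+\frac{\delta^2Q}{8b}.$$
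Cut assignments keep all loads in $[1,2]$ and attain equality. The gap is therefore $\delta^2\gamma/(8b)$. Under a cut assignment, every vBS has expected throughput $1/4+O(1/b)$, so $V=O(1/b^2)$.

**Conclusion.** Take $c_1$ small enough that, for large $N$, the error terms above and in Lemma 4 are a small fraction of the gap. Suppose the stationary regret were below a quarter of the gap for all large $T$. By Lemma 4, $\hat U$ would separate the two cases by a constant fraction of the gap. Polynomially many independent simulations estimate $\hat U$ to that accuracy.

If the policy runs in time $(IJT)^k$, this takes time $2^{2kc_1N}\mathrm{poly}(N)$, which contradicts Gap-ETH for small $c_1$. The regret is thus infinitely often $\Omega(1/\sqrt b)$ with clipping and $\Omega(1/b)$ without it. ∎

### A.2 Proof of Theorem 4

A *projection game* is a bipartite graph whose edges carry maps $\pi_e$ from left labels to right labels. Its value is the largest fraction of edges whose maps one labeling can satisfy. For every constant $\sigma>0$, Moshkovitz and Raz [20] give a polynomial-time reduction from size-$n$ 3SAT to a biregular projection game with $n^{1+o(1)}$ edges and constant-size alphabets. The value is 1 for satisfiable formulas and at most $\sigma$ otherwise. Identify the left alphabet with $\mathbb Z_K$, and call the right alphabet $\Sigma$.

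**Construction.** Fix an integer $D$. A vBS consists of:

- a copy index $r\in\mathbb Z_K$;
- a tuple $(e_1,\dots,e_D)$ of edges with a common right endpoint, with repetitions allowed;
- a function $\chi:\Sigma\to[D]$.

Write $v_p$ for the left endpoint of $e_p$. For a left vertex $v$ and a label $\ell$, let $B^r_{v\ell}$ contain the vBSs of copy $r$ such that $v_p=v$ and $\chi(\pi_{e_p}(\ell))=p$ for some $p$.

The servers are the pairs $(v,k)$ with $k\in\mathbb Z_K$, and $\lambda\equiv1$. Each slot draws a uniform state $r\in\mathbb Z_K$. Server $(v,k)$ then has demand 1 on $B^r_{v,k+r}$ and demand $\kappa=\lceil16K/\varepsilon\rceil$ elsewhere. Its $K$ cheap sets lie in different copies, so they are disjoint. We have $J=n^{1+o(1)}$ and $I=\mathrm{poly}(n)$.

**Satisfiable case.** Let $(\ell_v)$ be the left labels of a satisfying labeling. In each copy, the sets $B^r_{v\ell_v}$ partition the vBSs. By biregularity, each has size $I/J$. Give $B^r_{v\ell_v}$ to server $(v,\ell_v-r)$. Its load is 1 in state $r$ and $\kappa$ otherwise. Thus $U=1/K$ and $V=0$.

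**Unsatisfiable case.** Fix any assignment. A server decodes data in state $r$ only if its mass outside the corresponding cheap set is below $2/\kappa$. If this happens in two states, its total mass is below $4/\kappa$. We can therefore select one cheap set per server so that
$$U\le\frac4\kappa+\frac{\mathrm{cov}}K,$$
where $\mathrm{cov}$ is the fraction of vBSs covered by the selected sets.

Let $\mathcal L_v^r$ list the labels $\ell$ for which $B^r_{v\ell}$ is selected. Its mean size over $(v,r)$ is 1. Draw a uniform vBS, so that each $v_p$ is uniform, and fix a number $R$. Two events are exceptional.

1. *Some list $\mathcal L^r_{v_p}$ has more than $R$ labels.* By Markov's inequality, this has probability at most $D/R$.
2. *All lists have at most $R$ labels, and two of the sets $\pi_{e_p}(\mathcal L^r_{v_p})$ meet.* This has probability at most $D^2R^2\sigma$.

To verify the second bound, fix $r$ and label each left vertex uniformly from its list. Label each right vertex by projecting an independent list label along a random incident edge. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $R^{-2}$ times the probability that a fixed pair of positions has short lists whose projections meet. That fraction is at most $\sigma$, and there are at most $D^2$ pairs.

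Outside these events, the probability over $\chi$ of being uncovered is at least $(1-1/D)^{\sum_p|\mathcal L^r_{v_p}|}$. The exponent has unconditional mean $D$. Jensen's inequality gives
$$\mathrm{cov}\le1-(1-1/D)^D+D/R+D^2R^2\sigma.$$
Choose $D$, then $R$, then $\sigma$, so that this is at most $1-1/e+\varepsilon/4$. Then $\hat U\le(1-1/e+\varepsilon/2)/K$.

**Conclusion.** Take $T=4^{\lceil J^{1/(1+\eta)}\rceil}$. Then $J\le(\log T)^{1+\eta}$ and $T=2^{o(n)}$. Suppose the regret in the theorem were below $c=\varepsilon/(4K)$ for all large $T$. In the satisfiable case, Lemma 4 would give
$$\hat U\ge\frac{1-1/e+3\varepsilon/4}K-O(1/T).$$
A constant number of simulations would then decide 3SAT in time $2^{o(n)}$, contradicting Gap-ETH. ∎
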